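\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Global Convergence of Grassmannian Gradient Descent\\ on Arbitrary Streams of Compressively Sampled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming subspace estimation is often applied to data that are correlated in time, badly conditioned, and only partly observed. We study the GROUSE algorithm, with the adaptive step size of Zhang and Balzano, when vectors from a $d$-dimensional subspace of $\R^n$ are each seen through $m$ Gaussian measurements. We show that no statistical model for the vectors is needed if the algorithm keeps $D\ge\max\{d+1,5\}$ columns and $D<m<(1-4/D)n$. On every stream, even one chosen by an adversary who sees the iterates, the logarithm of the determinant similarity is a submartingale. From a random start, with $D\ge8$ and $2D\le m\le n/4$, the expected squared error summed over the whole infinite stream is $O(\frac{nd}{m}\log\frac nD)$. No algorithm can improve on this by more than the logarithm. If the stream excites every direction of the subspace, the iterates converge to it globally and linearly. For independent data whose normalized covariance has smallest eigenvalue $\lambda$, the number of iterations is $n/(m\lambda)$ up to logarithms, which is again optimal. The proof uses the spare column to turn the perturbation caused by undersampling into a complex shift, whose average effect is favorable by Jensen's formula.
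\end{abstract}

\section{Introduction}
Many sensing systems produce a long sequence of high-dimensional vectors from a low-dimensional subspace, and record only a few linear measurements of each. GROUSE \cite{bnr} estimates the subspace by taking one gradient step on the Grassmannian per vector. It stores only a basis, but it solves a non-convex problem, and its behavior far from the solution is hard to control.

Zhang and Balzano \cite{zb} analyze GROUSE through the determinant similarity $\zeta_t\in[0,1]$ between the estimate and the true subspace. They assume that the coefficients of each vector are independent, identically distributed and symmetric. For fully sampled data, their Theorem~4 gives $\zeta_K\ge\zeta^*$ with probability $1-\rho$ after
\[
K=\Big(\frac d{\zeta_0}+1\Big)\log\frac1{\rho(1-\zeta^*)}
\]
iterations, where $1/\zeta_0$ is of order at least $(n/d)^d$ at a random start. For compressively sampled data they bound the improvement in a single step near the solution. On the basis of experiments they suggest the iteration count
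\begin{equation}\label{eq:heur}
\frac nm\Big(d^2\log n+d\log\frac1{1-\zeta^*}\Big).
\end{equation}

Our contribution is a global convergence theorem for compressively sampled data that needs no model for the coefficients. We keep the update and the step size of \cite{zb}. The one change is that the number $D$ of columns is a strict upper bound on $d$, so $d$ need not be known. For a random start, $D\ge8$ and $2D\le m\le n/4$, Theorem~\ref{thm:main} gives the following.
\begin{itemize}
\item On \emph{every} stream $v_0,v_1,\dots$ from the subspace, including adaptively chosen ones, the iterates $U_t$ satisfy
\[
\E\sum_{t=0}^\infty\sin^2\angle\big(v_t,R(U_t)\big)\le\frac{24\,nd}{m}\log\frac{10n}{D}.
\]
There is no condition number, eigengap or time horizon in this bound.
\item On every persistently exciting stream, deterministic or random, $\zeta_t$ converges to one at a linear rate.
\item If the normalized coefficients have conditional second moment at least $\lambda I$, then with any fixed probability the accuracy $\zeta^*$ is reached after
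\[
O\Big(\frac n{m\lambda}\Big[\log\frac n\lambda\,\log(d\log n)+\log\frac1{1-\zeta^*}\Big]\Big)
\]
iterations. The model of \cite{zb} has $\lambda=1/d$. In that case the term $d^2$ in \eqref{eq:heur} is replaced by $d\log(d\log n)$, and the dependence on the starting point is $\log\log(1/\zeta_0)$ in place of $1/\zeta_0$.
\end{itemize}
The first and third bounds are optimal among all algorithms up to logarithmic factors. With a smaller rate constant, the theorem holds down to $D=d+1$ and $m=d+2$ when $d\ge4$.

Section~\ref{sec:setting} describes the problem, the algorithm and earlier work, and Section~\ref{sec:prelim} introduces the convergence metric. Sections~\ref{sec:full} and~\ref{sec:under} treat fully sampled and undersampled data. The proofs are in Sections~\ref{app:prelim}, \ref{app:full} and~\ref{app:under}.

\section{Problem Setting}\label{sec:setting}
Let $\bar U\in\R^{n\times d}$ have orthonormal columns. At time $t=0,1,\dots$ we receive a matrix $A_t\in\R^{m\times n}$ and the vector $x_t=A_tv_t$, where $v_t=\bar Us_t\ne0$. The data are \emph{fully sampled} if $A_t=I_n$, and \emph{compressively sampled} if $A_t$ has independent $\mathcal N(0,1/n)$ entries.

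Let $(\F_t)$ be a filtration such that the starting point $U_0$ and all $(s_j,A_j)$ with $j<t$ are $\F_t$-measurable. Our only standing requirement is that $A_t$ be independent of $(\F_t,s_t)$. Any such sequence $(s_t)$ is called a \emph{stream}. In particular, $s_t$ may be any function of $\bar U$, the earlier measurements and the current estimate. The update below is unaffected by rescaling $v_t$, so in the analysis we take $\|s_t\|=\|v_t\|=1$.

\subsection{Algorithm}
GROUSE maintains $U_t\in\R^{n\times D}$ with orthonormal columns, where $d\le D<n$. Given $(A_t,x_t)$, it computes
\[
w_t=\arg\min_a\|A_tU_ta-x_t\|,\qquad p_t=U_tw_t,\qquad \tilde r_t=x_t-A_tp_t,\qquad r_t=A_t^T\tilde r_t .
\]
The normal equations give $U_t^Tr_t=0$. The algorithm then moves along a geodesic through the angle $\theta_t=\arctan(\|r_t\|/\|p_t\|)$, which amounts to
\begin{equation}\label{eq:update}
U_{t+1}=U_t+\Big(\frac{p_t+r_t}{\|p_t+r_t\|}-\frac{p_t}{\|p_t\|}\Big)\frac{w_t^T}{\|w_t\|}.
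\end{equation}
This is Algorithm~1 of \cite{zb} with rank parameter $D$. When $D>d$, convergence means that $R(U_t)$ comes to contain $R(\bar U)$. Proposition~\ref{prop:extract} then recovers $d$ and a $d$-dimensional estimate.

\subsection{Related Work}
The closest work is \cite{zb}, from which we take the step size, the metric and the decomposition of $w_t$. We cite its February 2022 version. Its result for compressed data (Theorem~7) guarantees improvement once $m$ exceeds a multiple of $d\tan^2\phi_d$, where $\phi_d$ is the largest principal angle. At a random start this quantity is of order at least $n$. Local convergence with missing entries is proved in \cite{bw}, and a high-dimensional limit is derived in \cite{wel}. For fully sampled independent data, Balzano \cite{equiv} obtains global guarantees through an equivalence with Oja's algorithm, for which near-optimal rates are known \cite{al,hnw}. We claim no new rate in that case.

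Other global results for undersampled data use different algorithms or measurements. De~Sa, R\'e and Olukotun \cite{desa} require independent unbiased samples and a tuned step size. In \cite{ongie,saad} the data are independent and the sampling matrix contains the current estimate, so that $U_t^Tv_t$ is observed exactly. Azizyan, Krishnamurthy and Singh \cite{aks} allow arbitrary fixed vectors, but they form an $n\times n$ covariance estimate whose error decays polynomially in the number of samples.

For dependent data, Sasfi et al.\ \cite{great} point out that independence assumptions keep GROUSE theory from applying to dynamical systems. They analyze a windowed method with full observations, started near the true subspace. Oja's algorithm with full observations is studied on adversarial streams by Price and Xun \cite{px}, and against oblivious adversaries by Buzaglo, Garber, Hazan and Shamir \cite{bghs}. These two papers do not require the data to have low rank, so their results and ours are not comparable.

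Several of our tools have precedents. In \cite{bghs} a logarithmic potential is extended to complex \emph{step sizes} and bounded by Jensen's formula, which leads to a randomized step. We also use Jensen's formula, but our complex direction is a spare column and the averaging is done by the measurements. Adding a few dimensions to avoid nearly singular projections is familiar from randomized linear algebra \cite{hmt} and online eigenvector computation \cite{ftcl}. Our treatment of windows follows the usual persistent excitation argument of adaptive identification \cite{aj}.

\paragraph{Notation} $R(\cdot)$ denotes the column space, $\|\cdot\|$ the Euclidean or operator norm, and $e_i$ a coordinate vector. We set $P_t=U_tU_t^T$, $M_t=\bar U^TU_t$ and $B_t=M_tM_t^T$. Within one iteration we omit the subscript $t$ and write $v_\perp=(I-P)v$ and $\mu=U^Tv=M^Ts$. A \emph{random start} is an orthonormal basis of a uniformly distributed $D$-dimensional subspace.

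\section{Preliminaries}\label{sec:prelim}
\begin{definition}[Determinant similarity \cite{zb}]
With $\phi_1\le\dots\le\phi_d$ the principal angles between $R(\bar U)$ and $R(U_t)$, let
\[
\zeta_t=\det B_t=\prod_{i=1}^d\cos^2\phi_i,\qquad L_t=\log(1/\zeta_t).
\]
\end{definition}
Thus $\zeta_t=1$ exactly when $R(\bar U)\subseteq R(U_t)$. The \emph{error} and the \emph{gain} at time $t$ are
\[
\delta_t=\sin^2\angle\big(v_t,R(U_t)\big)=s_t^T(I-B_t)s_t,\qquad
G_t=\E\Big[\log\frac{\zeta_{t+1}}{\zeta_t}\,\Big|\,\F_t,s_t\Big].
\]
Throughout we assume $\E L_0<\infty$. This holds for every fixed start with $\zeta_0>0$, and also for a random start.

\begin{lemma}\label{lem:init}
A random start satisfies $\E L_0\le d\log(10n/D)$.
\end{lemma}

Our bounds on $\sum_t\delta_t$ hold for all streams. To recover the entire subspace, however, the stream has to visit all of its directions. We use the following condition only for that purpose.

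\begin{assumption}[Persistent excitation]\label{as:pe}
There are $\lambda>0$ and an integer $W\ge1$ such that, for all $t$,
\[
\E\Big[\frac1W\sum_{j=t}^{t+W-1}s_js_j^T\,\Big|\,\F_t\Big]\succeq\lambda I_d .
\]
\end{assumption}
Taking traces shows $\lambda\le1/d$. The model of \cite{zb} has $W=1$ and $\lambda=1/d$. Independent draws from any distribution not confined to a proper subspace of $R(\bar U)$ satisfy the assumption with $W=1$. Cycling deterministically through the $W$ unit columns of a rank-$d$ matrix $V$ satisfies it with $\lambda=\sigma_d(V)^2/W$.

Fix $\rho,\zeta^*\in(0,1)$. We say that \emph{$K$ iterations suffice} if
\[
\Prob\big(\zeta_t\ge\zeta^*\text{ for all }t\ge K\big)\ge1-2\rho .
\]
The next lemma reduces both sampling models to an estimate for one step.

\begin{lemma}\label{lem:reduce}
Suppose that for some $c,\gamma\in(0,1]$ and all $t$,
\begin{equation}\label{eq:drift}
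G_t\ge\gamma\,\delta_t\qquad\text{and}\qquad G_t\ge\frac c2\,\E[\sin^2\theta_t\mid\F_t,s_t].
\end{equation}
Then $\E\sum_{t\ge0}\delta_t\le\E L_0/\gamma$. If Assumption~\ref{as:pe} also holds, then
\begin{equation}\label{eq:K}
K=\frac{2\Gamma}\lambda\Big(\frac{\E L_0}\rho+\log\frac1{1-\zeta^*}\Big)+2W
\end{equation}
iterations suffice, where $\Gamma=\big(\gamma^{-1/2}+\sqrt{W(W-1)/c}\,\big)^2$.
\end{lemma}

To verify \eqref{eq:drift} we use an exact expression for the change in $\zeta_t$, valid for any sampling matrix.

\begin{lemma}\label{lem:ratio}
Suppose $\zeta_t>0$, $AU$ has full column rank and $w\neq0$. Let $b=M^TB^{-1}\bar U^Tr$, and let $w_0$ be the orthogonal projection of $w$ onto $\ker M$. Then $\mu^Tb=\|\tilde r\|^2$ and
\begin{equation}\label{eq:ratio}
\frac{\zeta_{t+1}}{\zeta_t}=\frac{(\|w\|^2+w^Tb)^2+\|w_0\|^2(\|b\|^2+\|r\|^2)}{\|w\|^2(\|w\|^2+\|r\|^2)} .
\end{equation}
\end{lemma}
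The second term of the numerator vanishes when $D=d$. For $D>d$ it is the term that makes a global analysis of undersampled data possible.

\section{Fully Sampled Data}\label{sec:full}
For $A=I_n$, formula \eqref{eq:ratio} reduces to $\zeta_{t+1}/\zeta_t=1/(1-\delta_t)$, which is Lemma~2 of \cite{zb} when $D=d$. No spare column is needed in this case.

\begin{theorem}\label{thm:full}
Let the data be fully sampled and $D\ge d$. Every stream satisfies $\sum_{t\ge0}\delta_t\le L_0$. Under Assumption~\ref{as:pe}, the number of iterations in \eqref{eq:K} suffices with $c=\gamma=1$.
\end{theorem}

For $D=d$, a random start and the model of \cite{zb}, this gives $K=\frac{2d^2}\rho\log\frac{10n}d+2d\log\frac1{1-\zeta^*}+2$, which has the form of Conjecture~1 there. Theorem~\ref{thm:full} is elementary because $\zeta_t$ never decreases. Our aim is to keep its conclusions for compressed data, where monotonicity is lost.

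\section{Undersampled Data}\label{sec:under}
As in \cite{zb}, the least squares weights split as
\[
w=\mu+w_\perp,\qquad w_\perp=(U^TA^TAU)^{-1}U^TA^TAv_\perp .
\]
Hence $w^Tb=\|\tilde r\|^2+\Delta$, where $\Delta=w_\perp^Tb$. This is the perturbation that appears in Lemma~6 of \cite{zb}. It has no fixed sign and it grows without bound as $B$ approaches a singular matrix. We do not bound it. Instead we show that, on average, the loss it causes in $\log\zeta_t$ is offset by the term $\|w_0\|^2\|b\|^2$ in \eqref{eq:ratio}, up to an amount that does not depend on $B$.

\subsection{Compressively Sampled Data}
\begin{theorem}[Global convergence on arbitrary streams]\label{thm:main}
Let the data be compressively sampled with $d<D<m$. Suppose that $c=1-\frac4D-\frac mn$ is positive, and let
\[
\gamma=\frac{c\,(m-D)^2}{(m+3)(n+m)} .
\]
\begin{enumerate}
\item[(a)] For every stream and every $t$,
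\[
\E[\log\zeta_{t+1}\mid\F_t,s_t]\ge\log\zeta_t+\gamma\delta_t,
\qquad\text{and}\qquad
\E\sum_{t=0}^\infty\delta_t\le\frac{\E L_0}\gamma .
\]
\item[(b)] Under Assumption~\ref{as:pe}, the number of iterations in \eqref{eq:K} suffices.
\item[(c)] Suppose Assumption~\ref{as:pe} holds with $W=1$, and let $\Lambda=13+2\log(n^2/\lambda)$. Then $\E L_t\le(1-\gamma\lambda/\Lambda)^t\,\E L_0$ for all $t$, and
\[
K=\frac1{\gamma\lambda}\Big(\Lambda\log\Big(1+\frac{\E L_0}\rho\Big)+2\log\frac1{1-\zeta^*}\Big)+2
\]
iterations suffice.
\end{enumerate}
\end{theorem}

If $D\ge8$ and $2D\le m\le n/4$, then $\gamma\ge m/(24n)$. With Lemma~\ref{lem:init} this gives the bounds in the introduction. If $1\ll D\ll m\ll n$, then $\gamma=(1-o(1))m/n$, so the bound on the total error is that of Theorem~\ref{thm:full} divided by the sampling density. In part (b) we have $\Gamma\le2/\gamma+2W^2/c$, so windows of length up to $\sqrt{n/m}$ cost only a constant factor.

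The proof rests on three lemmas. The first is a statement about averages over a sphere. For $z\in\mathbb C^D$ write $Q(z)=z^Tz$, without conjugation.

\begin{lemma}\label{lem:sphere}
Let $D\ge4$, let $\xi$ be uniform on a sphere centered at the origin of $\R^D$, and set $\psi(a)=\E\log\|\sqrt a\,e_1+\xi\|^2$. Let $a>0$ and $h\ge0$.
\begin{enumerate}
\item[(i)] If $z\in\mathbb C^D$ and $Q(z)=a$, then $\E\log|Q(z+\xi)|\ge\psi(a)$.
\item[(ii)] $\displaystyle\psi(a+h)-\psi(a)\ge\Big(1-\frac2D\Big)\E\log\Big(1+\frac h{\|\sqrt a\,e_1+\xi\|^2}\Big)$.
\end{enumerate}
\end{lemma}

In the other two lemmas the hypotheses of Theorem~\ref{thm:main} are in force, $U$ and $s$ are fixed with $\zeta_t>0$, and expectations are over $A$.

\begin{lemma}\label{lem:gain}
We have
\begin{equation}\label{eq:gain}
G\ge\Big(2-\frac4D\Big)\E\log\Big(1+\frac{\|\tilde r\|^2}{\|p\|^2}\Big)-\E\log\Big(1+\frac{\|r\|^2}{\|p\|^2}\Big),
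\end{equation}
and \eqref{eq:drift} holds with the constants $c,\gamma$ of Theorem~\ref{thm:main}.
\end{lemma}
Neither $\Delta$ nor the principal angles appear in \eqref{eq:gain}. The last lemma shows that the gain is much larger when the current vector has a component in a direction almost orthogonal to $R(U)$.

\begin{lemma}\label{lem:lift}
If $\delta>0$ and $\tau=s^T(B^{-1}-I)s$, then $G\ge\log(\tau\delta)-4\log n-9$.
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Parts (a) and (b) combine Lemmas~\ref{lem:reduce} and~\ref{lem:gain}. For (c), consider $\ell=s^T\log(B^{-1})s$, whose conditional mean is at least $\lambda L_t$. If $\ell/\delta$ is at most logarithmic in $n/\lambda$, then $G\ge\gamma\delta$ controls $\ell$. Otherwise $\tau/\delta$ is large and Lemma~\ref{lem:lift} controls $\ell$, up to an additive $\lambda$. The full argument is in Section~\ref{app:under}.
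\end{proof}

\subsection{Removing the Spare Columns}
The dimension $d$ and a $d$-dimensional estimate can be read off from a few more observations. Keep a copy of $U_K$. For $K\le t<K+N$ let $p_t'=U_K\arg\min_a\|A_tU_Ka-x_t\|$, and form
\[
\widehat\Sigma=\frac1N\sum_{t=K}^{K+N-1}\frac{p_t'p_t'^T}{\|p_t'\|^2}.
\]
In the basis $U_K$ this is a $D\times D$ matrix, so the memory remains $O(nD)$.

\begin{proposition}\label{prop:extract}
In the setting of Theorem~\ref{thm:main}(b), let $\varepsilon\in(0,1)$, let $K$ be an integer and let $N=W\lceil8\lambda^{-1}\log(D/\rho)\rceil$. On the event $1-\zeta_K\le(\lambda\varepsilon\rho/12)^2/D$, the following holds with conditional probability at least $1-2\rho$ given $\F_K$. Exactly $d$ eigenvalues of $\widehat\Sigma$ exceed $\lambda/4$, and their orthonormal eigenvectors $\widehat U$ satisfy $\|(I-\bar U\bar U^T)\widehat U\|\le\varepsilon$.
\end{proposition}

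\subsection{Lower Bounds}
Parts (a) and (c) of Theorem~\ref{thm:main} have the right order up to logarithms when $\gamma$ is of order $m/n$. This remains so if unlimited memory and computation are allowed.

\begin{proposition}\label{prop:lower}
Let $d\le D\le n/4$. Consider any randomized algorithm that computes a $D$-dimensional subspace $R(U_t)$ from the compressive observations before time $t$.
\begin{enumerate}
\item[(a)] For some $\bar U$ and some deterministic stream, $\E\sum_t\delta_t\ge nd/(16m)$.
\item[(b)] Let $d\ge2$, $0<\lambda\le1/d$ and $K\le n/(8m\lambda)$. For some $\bar U$ and some i.i.d.\ stream satisfying Assumption~\ref{as:pe} with $W=1$, we have $\E\zeta_K\le1/2$.
\end{enumerate}
\end{proposition}

The hypothesis $D>d$ cannot be dropped from the one-step inequality in Theorem~\ref{thm:main}(a).

\begin{proposition}\label{prop:need}
Fix $5\le d=D<m$. For all large $n$ there is a $U$ with $\zeta>0$ at which $G<0$ for every unit vector $s$.
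\end{proposition}

\section{Conclusion}
With at least one spare column, GROUSE on compressively sampled data obeys the same kind of guarantee as on fully sampled data. Its total error is bounded on every stream, and persistent excitation gives global linear convergence. Three limitations remain. The data are noiseless. For compressed data with $D=d$, Proposition~\ref{prop:need} rules out our potential, although it does not rule out convergence. Finally, we use the spherical symmetry of $w_\perp$, so the argument does not cover missing entries.

\appendix
\section{Supplementary material}
\subsection{Preliminaries}\label{app:prelim}
A standard normal $g$ has $\E\log g^2>-1.28$. By concavity of the logarithm,
\begin{equation}\label{eq:chi}
\log j-1.28\le\E\log\chi_j^2\le\log j\qquad(j\ge1).
\end{equation}
The update \eqref{eq:update} sends $w/\|w\|$ to $(p+r)/\|p+r\|$ and agrees with $U$ on $w^\perp$. Therefore
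\begin{equation}\label{eq:proj}
P_{t+1}=P_t-\frac{pp^T}{\|w\|^2}+\frac{(p+r)(p+r)^T}{\|w\|^2+\|r\|^2},\qquad\|P_{t+1}-P_t\|=\sin\theta_t .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
By rotation invariance, $\zeta_0$ has the law of $\det(F_1^TF_1)/\det(F^TF)$, where $F$ is a standard Gaussian $n\times d$ matrix and $F_1$ consists of its first $D$ rows. By Gram--Schmidt, the two determinants are distributed as $\prod_{i=0}^{d-1}\chi^2_{D-i}$ and $\prod_{i=0}^{d-1}\chi^2_{n-i}$. Also $\prod_{i=0}^{d-1}(D-i)\ge(D!)^{d/D}\ge(D/e)^d$. So \eqref{eq:chi} gives $\E L_0\le d\log(e^{2.28}n/D)$, and $e^{2.28}<10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
By \eqref{eq:drift}, $L_t$ is a nonnegative supermartingale and $\gamma\E\delta_t\le\E L_t-\E L_{t+1}$. Summing proves the first claim. The second takes three steps.

\emph{Step 1: one window.} Let $\bar G=\E[L_t-L_{t+W}\mid\F_t]$. For $t\le j<t+W$, \eqref{eq:proj} gives
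\[
\|(I-P_t)v_j\|\le\sqrt{\delta_j}+\sum_{i=t}^{j-1}\sin\theta_i .
\]
Apply the triangle inequality in the norm $(\E[\sum_j(\cdot)^2\mid\F_t])^{1/2}$. By Assumption~\ref{as:pe}, the squared norm of the left side is at least
\[
\lambda W\tr(I-B_t)\ge\lambda W(1-\zeta_t)\ge\tfrac12\lambda W\min(L_t,1).
\]
The first term on the right has squared norm at most $\bar G/\gamma$. By Cauchy--Schwarz and \eqref{eq:drift}, the second has squared norm at most $\frac{W(W-1)}2\cdot\frac{2\bar G}c$. Hence
\begin{equation}\label{eq:window}
\E[L_{t+W}\mid\F_t]\le L_t-\kappa\min(L_t,1),\qquad\kappa=\frac{\lambda W}{2\Gamma}\le\frac12 .
\end{equation}

\emph{Step 2: the initial phase.} The process $\min(L_t,1)$ is a supermartingale, so its mean is nonincreasing. Summing \eqref{eq:window} over $J$ windows gives $\kappa J\,\E\min(L_{JW},1)\le\E L_0$. Thus $\E\min(L_T,1)\le\rho$ for $T=W\lceil\E L_0/(\kappa\rho)\rceil$.

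\emph{Step 3: the final phase.} Let $T$ be any deterministic time with $\E\min(L_T,1)\le\rho$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\rho$ we have $L_t<1$ for all $t\ge T$. For $t\ge T$ define
\[
Y_t=L_t\,\mathbf 1\{L_j<1\text{ for }T\le j\le t\}.
\]
This is a nonnegative supermartingale with $\E Y_T\le\rho$, and \eqref{eq:window} gives $\E Y_{t+W}\le(1-\kappa)\E Y_t$. So $\E Y_{T'}\le\rho(1-\zeta^*)$ at
\[
T'=T+W\Big\lceil\frac1\kappa\log\frac1{1-\zeta^*}\Big\rceil .
\]
By the maximal inequality again, $\sup_{t\ge T'}Y_t\le1-\zeta^*$ with probability at least $1-\rho$. When both events occur, $\zeta_t\ge1-L_t\ge\zeta^*$ for all $t\ge T'$. With $T$ from Step~2, $T'$ is at most \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Since $Mb=\bar U^Tr$ and $\tilde r\perp Ap$, we have $\mu^Tb=v^Tr=x^T\tilde r=\|\tilde r\|^2$. Put $a=\|w\|^2$, $a'=a+\|r\|^2$, $a_0=\|w_0\|^2$ and $q=a+w^Tb$. By \eqref{eq:proj},
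\[
B_{t+1}=B-\frac{Mww^TM^T}a+\frac{M(w+b)(w+b)^TM^T}{a'} .
\]
Let $\Pi=M^TB^{-1}M$, the projection onto $(\ker M)^\perp$. The determinant formula for a rank-two update gives
\[
aa'\,\frac{\zeta_{t+1}}{\zeta_t}=(a-w^T\Pi w)\big(a'+(w+b)^T\Pi(w+b)\big)+\big(w^T\Pi(w+b)\big)^2 .
\]
Because $\Pi b=b$, the right side equals
\[
a_0\big(\|r\|^2+2q-a_0+\|b\|^2\big)+(q-a_0)^2=q^2+a_0(\|b\|^2+\|r\|^2).\qedhere
\]
\end{proof}

\subsection{Proofs for Fully Sampled Data}\label{app:full}
\begin{proof}[Proof of Theorem~\ref{thm:full}]
Here $w=\mu=M^Ts$ is nonzero whenever $\zeta_t>0$. Moreover $w_0=0$, $\|w\|^2=1-\delta$ and $w^Tb=\|r\|^2=\delta=\sin^2\theta$. By \eqref{eq:ratio}, $L_t-L_{t+1}=-\log(1-\delta_t)\ge\delta_t$. Summing gives the first claim. The same inequality gives \eqref{eq:drift} with $c=\gamma=1$, so Lemma~\ref{lem:reduce} gives the second.
\end{proof}

\subsection{Proofs for Undersampled Data}\label{app:under}
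We first record the joint law of the quantities in one step. Let $k=m-D\ge1$.

\begin{lemma}\label{lem:law}
Fix $U$ and $s$ with $\delta>0$. Then, jointly in distribution,
\[
w=\mu+\sqrt{\delta/Z}\,g,\qquad\|\tilde r\|^2=\frac{\delta X}n,\qquad r=\frac Xn\,v_\perp+\frac{\sqrt{\delta X}}n\,g',
\]
where $X\sim\chi_k^2$, $Z\sim\chi^2_{k+1}$, $g\sim\mathcal N(0,I_D)$ and $g'$ are independent, and $g'$ is standard Gaussian on the orthogonal complement of $R(U)+\R v_\perp$.
\end{lemma}
\begin{proof}
The matrix $F=\sqrt nAU$, the vector $f=\sqrt{n/\delta}\,Av_\perp$ and the restriction of $\sqrt nA$ to that complement are independent and standard Gaussian. Let $P_F$ be the projection onto $R(F)$. Then
\[
w_\perp=\sqrt\delta\,(F^TF)^{-1}F^Tf,\qquad\tilde r=\sqrt{\delta/n}\,(I-P_F)f .
\]
The variable $X=\|(I-P_F)f\|^2$ is $\chi_k^2$ and independent of $(F,P_Ff)$, hence of $w_\perp$. The vector $r=A^T\tilde r$ is orthogonal to $R(U)$ and has $v_\perp^Tr=\|\tilde r\|^2$. Given $(F,f)$, its remaining component is centered isotropic Gaussian with variance $\|\tilde r\|^2/n$ per coordinate. This proves the formula for $r$.

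For a unit vector $u$, the law of $u^Tw_\perp$ given $F$ is $\mathcal N(0,\delta\,u^T(F^TF)^{-1}u)$. By rotation invariance, $1/u^T(F^TF)^{-1}u$ is distributed as the squared distance from one column of $F$ to the span of the others, which is $\chi^2_{k+1}$. So $w_\perp$ and $\sqrt{\delta/Z}\,g$ have the same one-dimensional projections, and hence the same law.
\end{proof}
In particular $w$ has a bounded density and polynomially decaying tails, so $w\ne0$ almost surely and $\log\|w\|$ is integrable. If $\delta=0$, then $r=0$ and the iterate does not move.

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
(i) Since $Q(z)=a$, the real and imaginary parts of $z$ are orthogonal and their squared norms differ by $a$. After a real orthogonal change of coordinates,
\[
z=\frac{\sqrt a}2\big[(y+y^{-1})e_1+i(y-y^{-1})e_2\big]\qquad\text{for some }y\ge1 .
\]
Write $(\xi_1,\xi_2)=u(\cos\varphi,\sin\varphi)$, where $u>0$ almost surely and $\varphi$ is uniform and independent of $u$. With $\omega=ye^{i\varphi}$,
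\[
Q(z+\xi)=a+\|\xi\|^2+u\sqrt a\,(\omega+\omega^{-1})=u\sqrt a\;\omega^{-1}(\omega-\omega_1)(\omega-\omega_2).
\]
The roots do not depend on $y$ or $\varphi$. They satisfy $\omega_1\omega_2=1$, so we may assume $|\omega_1|\le1$. Jensen's formula states that the mean of $\log|ye^{i\varphi}-\omega_j|$ over $\varphi$ is $\log\max(y,|\omega_j|)$. Therefore
\[
\E\big[\log|Q(z+\xi)|\,\big|\,u\big]=\log(u\sqrt a)+\log\max(y,|\omega_2|).
\]
This is smallest at $y=1$, where $z=\sqrt a\,e_1$. Averaging over $u$ proves (i).

(ii) Let $H(a)=\E\|\sqrt a\,e_1+\xi\|^{-2}$. The function $\|x\|^{-2}$ is superharmonic on $\R^D$ for $D\ge4$. So $x\mapsto H(\|x\|^2)$ is radial and superharmonic, and $H$ is nonincreasing.

The function $x\mapsto\psi(\|x\|^2)=\E\log\|x+\xi\|^2$ is $C^2$, because the second derivatives of the integrand are $O(\|x+\xi\|^{-2})$ and the sphere has dimension at least three. Its Laplacian is $2(D-2)H(\|x\|^2)$. The divergence theorem on the ball of radius $\sqrt a$ and the monotonicity of $H$ give
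\[
2\sqrt a\,\psi'(a)\ge\frac{\sqrt a}D\cdot2(D-2)H(a),\qquad\text{that is,}\qquad\psi'(a)\ge\Big(1-\frac2D\Big)H(a).
\]
For $u\ge0$, evaluate $H(a+u)$ at the point $\sqrt a\,e_1+\sqrt u\,e_2$. Averaging over the sign of $\xi_2$ and using convexity,
\[
H(a+u)=\E\frac1{\|\sqrt a\,e_1+\xi\|^2+u+2\sqrt u\,\xi_2}\ge\E\frac1{\|\sqrt a\,e_1+\xi\|^2+u}.
\]
Integrating the resulting bound on $\psi'(a+u)$ over $0\le u\le h$ proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
We may assume $\delta>0$. Let $h=\|\tilde r\|^2$ and $a=\|\mu\|^2>0$. Since $D>d$, there is a unit vector $\nu\in\ker M$. It is orthogonal to $\mu$ and to $b$. Define
\[
\beta=b+i\|b\|\nu,\qquad z=\mu+\beta/2 .
\]
Then $Q(\beta)=0$. Together with $\mu^Tb=h$, this gives
\[
Q(z)=a+h,\qquad Q(z+w_\perp)=Q(w+\beta/2)=\|w\|^2+w^Tb+i\|b\|\,w^T\nu .
\]
As $|w^T\nu|\le\|w_0\|$, the numerator in \eqref{eq:ratio} is at least $|Q(z+w_\perp)|^2$. Hence
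\[
\log\frac{\zeta_{t+1}}{\zeta_t}\ge2\log|Q(z+w_\perp)|-2\log\|w\|^2-\log\Big(1+\frac{\|r\|^2}{\|w\|^2}\Big).
\]
Condition on $r$ and $\|w_\perp\|$. This fixes $h$ and $z$, and by Lemma~\ref{lem:law} it leaves $w_\perp$ uniform on a sphere. By Lemma~\ref{lem:sphere}(i), the first two terms on the right have conditional mean at least $2\psi(a+h)-2\psi(a)$. Apply Lemma~\ref{lem:sphere}(ii), use $\|p\|=\|w\|$, and remove the conditioning. This proves \eqref{eq:gain}. Its two expectations are finite because $\E\|w\|^{-2}<\infty$, and $\log(\zeta_{t+1}/\zeta_t)\le L_t$. In particular $\zeta_{t+1}>0$ almost surely.

It remains to prove \eqref{eq:drift}. Let $f(x)=\log(1+\delta x/(n\|w\|^2))$ and $\mathcal I=\E f(X)$, the first expectation in \eqref{eq:gain}. Lemma~\ref{lem:law} gives $\|r\|^2=h(X+\|g'\|^2)/n$. Jensen's inequality in $g'$ and concavity of the logarithm give
\[
\E\log\Big(1+\frac{\|r\|^2}{\|w\|^2}\Big)\le\E\log\Big(1+\Big(1+\frac Xn\Big)\frac h{\|w\|^2}\Big)\le\E\Big[\Big(1+\frac Xn\Big)f(X)\Big].
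\]
Integration by parts against the $\chi_k^2$ density, with $w$ fixed, gives $\E[Xf(X)]=k\,\E f(X)+2\,\E[Xf'(X)]$. Since $xf'(x)\le f(x)$ and $k+2\le m$, this is at most $m\mathcal I$. So the second expectation in \eqref{eq:gain}, which equals $\E\log\sec^2\theta$, is at most $(1+m/n)\mathcal I$. We conclude that
\[
G\ge c\,\mathcal I,\qquad\E\sin^2\theta\le\E\log\sec^2\theta\le2\mathcal I .
\]
This proves the second inequality of \eqref{eq:drift}.

For the first, note that $\E[\|w\|^2\mid Z]\le1+D/Z$ and that $x\mapsto\log(1+h/x)$ is convex and decreasing. Also $\log(1+\delta y)\ge\delta y/(1+y)$ for $y\ge0$. Hence
\[
\mathcal I\ge\E\log\Big(1+\frac{\delta XZ}{n(Z+D)}\Big)\ge\delta\,\E\frac{XZ}{XZ+n(Z+D)} .
\]
By Cauchy--Schwarz, the last expectation is at least
\[
\frac{(\E XZ)^2}{\E\big[XZ\,(XZ+n(Z+D))\big]}=\frac{k(k+1)}{(k+2)(k+3)+n(m+3)}\ge\frac{k^2}{(m+3)(n+m)} .
\]
Thus $G\ge c\,\mathcal I\ge\gamma\delta$.
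\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
We first show that every centered real Gaussian $Y$ has $\E\log|1+Y|\ge-1$. Unless $Y=0$, its law is a mixture of uniform laws on intervals $[-u,u]$, and
\[
\frac1{2u}\int_{-u}^u\log|1+x|\,dx=\frac{(u+1)\log(u+1)+(u-1)\log|u-1|}{2u}-1 .
\]
For $u\le1$ both terms of the numerator are nonnegative. For $u>1$ their sum is at least $2\log2-1/e>0$.

Keeping only the second term of the numerator in \eqref{eq:ratio},
\begin{equation}\label{eq:three}
G\ge\E\log(\|b\|^2+\|r\|^2)+\E\log\frac{\|w_0\|^2}{\|w\|^2}-\E\log(\|w\|^2+\|r\|^2).
\end{equation}
We bound the three terms using Lemma~\ref{lem:law} and \eqref{eq:chi}.

Let $C=I+\bar UB^{-1}\bar U^T$, so that $\|b\|^2+\|r\|^2=r^TCr$. Since $\bar U^Tv_\perp=(I-B)s$, we have $v_\perp^TCv_\perp=\tau$. By Cauchy--Schwarz,
\[
r^TCr\ge(v_\perp^TCr)^2/\tau=\tau(X/n)^2(1+Y)^2,
\]
where $Y$ is centered Gaussian given $X$. So the first term of \eqref{eq:three} is at least $\log\tau-2\log n-4.56$.

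For a unit vector $\nu\in\ker M$ we have $Z\|w_0\|^2\ge\delta(\nu^Tg)^2$, while $\E[Z\|w\|^2]\le m+1\le n$. So the second term is at least $\log\delta-1.28-\log n$.

Finally $\E\|r\|^2\le2$, so $\E[Z(\|w\|^2+\|r\|^2)]\le3n$. This gives $\E\log(\|w\|^2+\|r\|^2)\le\log(3n)+1.28$. The constants add up to less than $9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $A_t$ is independent of $(\F_t,s_t)$, Lemma~\ref{lem:gain} applies conditionally at each step, and by induction $\zeta_t>0$ almost surely. Parts (a) and (b) now follow from Lemma~\ref{lem:reduce}.

For (c), let $\ell=s^T\log(B^{-1})s$. We claim that
\begin{equation}\label{eq:ell}
\ell\le(\Lambda-2)\,G/\gamma+\lambda .
\end{equation}
If $\delta=0$, then $\ell=0$ and there is nothing to prove. Otherwise let $y_i$ be the eigenvalues of $B$ that are less than one, and let $u_i$ be corresponding orthonormal eigenvectors. The weights $\pi_i=(u_i^Ts)^2(1-y_i)/\delta$ sum to one, and $\sum_i\pi_i/y_i=\tau/\delta$. Using $y\log(1/y)\le1-y$ and then concavity,
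\[
\frac\ell\delta=\sum_i\pi_i\frac{\log(1/y_i)}{1-y_i}\le1+\sum_i\pi_i\log\frac1{y_i}\le1+\log\frac\tau\delta .
\]
Lemma~\ref{lem:lift} and the inequality $\delta\log(\lambda/\delta)\le\lambda/e$ now give
\[
\ell\le\delta(G+10+4\log n)+2\delta\log\frac1\delta\le\delta G+\delta(\Lambda-3)+\lambda .
\]
Since $\delta G\le G/\gamma$ and $\delta\le G/\gamma$, this proves \eqref{eq:ell}.

Let $\bar G=\E[G_t\mid\F_t]$. Assumption~\ref{as:pe} with $W=1$ gives $\E[\ell\mid\F_t]\ge\lambda\tr\log(B_t^{-1})=\lambda L_t$. By \eqref{eq:ell} and $\bar G\ge0$,
\[
\lambda\max(L_t-1,0)\le(\Lambda-2)\bar G/\gamma .
\]
By \eqref{eq:window} with $\Gamma=1/\gamma$, we also have $\lambda\min(L_t,1)\le2\bar G/\gamma$. Adding the two bounds yields $\bar G\ge\gamma\lambda L_t/\Lambda$, which proves the stated decay of $\E L_t$. In particular $\E L_T\le\rho$ at $T=\lceil\frac\Lambda{\gamma\lambda}\log(1+\E L_0/\rho)\rceil$. Step~3 in the proof of Lemma~\ref{lem:reduce}, with $\kappa=\gamma\lambda/2$, gives the value of $K$.
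\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extract}]
Work conditionally on $\F_K$. Let $\Sigma=N^{-1}\sum_{t=K}^{K+N-1}v_tv_t^T$ and $J=N/W$. Let $S_i$ be the average of $s_ts_t^T$ over the $i$th window. Since $0\preceq S_i\preceq I$, we have $e^{-S_i}\preceq I-(1-e^{-1})S_i$. Apply the Golden--Thompson inequality $\tr e^{S+S'}\le\tr(e^Se^{S'})$, valid for symmetric matrices, and Assumption~\ref{as:pe} to one window at a time. This gives
\[
\E\tr\exp\Big(-\sum_{i=1}^JS_i\Big)\le d\,e^{-(1-1/e)\lambda J}.
\]
By Markov's inequality, $\Sigma\succeq\frac\lambda2\bar U\bar U^T$ except with probability $de^{-\lambda J/8}\le\rho$.

Every unit vector of $R(\bar U)$ is within squared distance $1-\lambda_{\min}(B_K)\le1-\zeta_K$ of $R(U_K)$. Lemma~\ref{lem:law} and $\E Z^{-1/2}\le\sqrt{\pi/2}$ therefore give
\[
\E\|p_t'-v_t\|\le\sqrt{1-\zeta_K}\,\big(1+\sqrt{\pi D/2}\big)\le3\sqrt{D(1-\zeta_K)}\le\lambda\varepsilon\rho/4 .
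\]
The projections onto the lines through $p_t'$ and $v_t$ differ in norm by at most $\|p_t'-v_t\|$. So $\|\widehat\Sigma-\Sigma\|\le\lambda\varepsilon/4$ except with probability $\rho$.

When both events occur, Weyl's inequality shows that exactly $d$ eigenvalues of $\widehat\Sigma$ exceed $\lambda/4$. Let $\Theta$ be the diagonal matrix of these eigenvalues. Since $R(\Sigma)\subseteq R(\bar U)$,
\[
(I-\bar U\bar U^T)\widehat U=(I-\bar U\bar U^T)(\widehat\Sigma-\Sigma)\widehat U\Theta^{-1},
\]
and the right side has norm at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Draw $\bar U=[\bar u_1,\dots,\bar u_d]$ uniformly among orthonormal frames, and let each $s_t$ be a coordinate vector, chosen independently of everything else. Condition on these choices, and suppose $\bar u_i$ has appeared $j$ times before time $t$. Condition also on the other columns and on the sampling matrices. Then $\bar u_i=g/\|g\|$, where $g$ is standard Gaussian on a space of dimension $n'=n-d+1\ge3n/4$.

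Let $V$ be the part of that space annihilated by the $j$ relevant sampling matrices, so $\dim V\ge n'-jm$. The component of $g$ in $V$ is isotropic and independent of the pair formed by $U_t$ and the remaining component of $g$. The subspace $V\cap R(U_t)^\perp$ has dimension at least $\dim V-D$, so in expectation it carries at least $(\dim V-D)/n'$ of the squared norm of $\bar u_i$. Hence
\[
\E\|P_t\bar u_i\|^2\le\frac{jm+D}{n'} .
\]
The right side is affine in $j$ and is at most $1/2$ for $j\le n/(8m)$.

For (a), present each column $\lfloor n/(8m)\rfloor+1$ times. Each presentation has expected error at least $1/2$. For (b), take $s_t=e_1$ with probability $\lambda$, and uniform among $e_2,\dots,e_d$ otherwise. Then $\E s_ts_t^T\succeq\lambda I$, the expected number of appearances of $\bar u_1$ is $\lambda K\le n/(8m)$, and $\zeta_K\le\|P_K\bar u_1\|^2$. Both bounds hold on average over $\bar U$, so each holds for some $\bar U$.
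\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
Choose $U$ with $M=\sigma I$, where $\sigma=n^{-3/4}$. Then $\delta=1-\sigma^2$, and by Lemma~\ref{lem:law} the vectors
\[
w=\sigma s+\sqrt{\delta/Z}\,g,\qquad b=\frac{\delta Xs+\sqrt{\delta X}\,\bar U^Tg'}{n\sigma}
\]
are independent, with $\E b=k\delta s/(n\sigma)$. Let $\eta=w^Tb/\|w\|^2$. Since $w_0=0$, \eqref{eq:ratio} gives
\[
\log(\zeta_{t+1}/\zeta_t)\le\log(1+\eta)^2\le2\eta-\eta^2+5|\eta|^3,
\]
where the last inequality holds for all real $\eta$. The constants below depend only on $d$ and $m$.

The density of $w_\perp$ is bounded uniformly in $n$, so $\E\|x+w_\perp\|^{-3}=O(1)$ uniformly in $x\in\R^d$. Hence $\E|\eta|^3=O((n\sigma)^{-3})=O(n^{-3/4})$. The map $x\mapsto x/\|x\|^2$ is odd and its derivative has norm $\|x\|^{-2}$. So $\E[w/\|w\|^2]=O(\sigma)$ and $\E\eta=O(1/n)$. Finally, by Jensen's inequality in $b$,
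\[
\E\eta^2\ge\Big(\frac{k\delta}{n\sigma}\Big)^2\,\E\frac{(s^Tw)^2}{\|w\|^4}.
\]
The last expectation does not depend on $s$, and by Fatou's lemma it stays bounded away from zero as $n\to\infty$. Thus $G\le-c'n^{-1/2}+O(n^{-3/4})$ for some $c'>0$, which is negative for large $n$.
\end{proof}

\end{document}
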